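\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dive}{\operatorname{div}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\osc}{\mathfrak{osc}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Existence of finite-dimensional estimation algebras on open smooth manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a closed connected manifold, a non-degenerate diffusion with a non-constant observation function never has a finite-dimensional estimation algebra. We show that compactness is the only obstruction. Every connected non-compact manifold carries a non-degenerate ergodic diffusion and a scalar observation function that generate the four-dimensional algebra of the Kalman--Bucy filter. It also carries a second system whose whole conditional law, for the stationary initial law, is computed by a scalar Kalman--Bucy filter. These diffusions do not explode, but their metrics are in general incomplete. In the other direction, for a non-degenerate system on a connected manifold, a function in a finite-dimensional estimation algebra has at most one critical value. We also give a topological criterion for the linear ranks that can occur.
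\end{abstract}

\section{Introduction}

The Kalman--Bucy filter \cite{KB} and the Bene\v{s} filter \cite{Benes} describe the conditional law of a hidden diffusion by finitely many statistics. Brockett \cite{Brockett} and Mitter \cite{Mitter} traced this to the finite dimension of a Lie algebra of differential operators, the estimation algebra. Much is known about such algebras for unit noise on $\R^n$. Ocone \cite{Ocone} showed that the functions they contain are polynomials of degree at most two. Those of maximal linear rank were classified by Yau and his collaborators \cite{YauHu}, and Kang, Dong and Yau \cite{KDY} have recently obtained structure and realization theorems in lower rank. Cohen de Lara \cite{CdL} studied estimation algebras through the Riemannian metric defined by the noise.

Kang, Salmon and Yau \cite{KSY} found that the topology of the state space matters. For a non-degenerate diffusion on a closed manifold, a non-constant observation function always generates an infinite-dimensional algebra. On a non-compact manifold the same holds if two critical points of the observation function are joined by a gradient line. They concluded that a finite-dimensional algebra requires an observation function that is blind to topology. This suggests a question about the manifold alone: \emph{which smooth manifolds carry a finite-dimensional estimation algebra with a non-constant observation function?} Products $\R\times N$ do. Many manifolds, beginning with the punctured torus, are neither closed nor products.

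We work with the signal-observation model
\begin{equation}\label{eq:model}
\begin{split}
dX_t&=V_0(X_t)\,dt+\sum_{\alpha=1}^{l}V_\alpha(X_t)\circ dW_t^\alpha,\\
dY_t&=h(X_t)\,dt+dB_t .
\end{split}
\end{equation}
Here the $V_\alpha$ are smooth vector fields on a manifold $M$, the map $h\colon M\to\R^m$ is smooth, and $W$, $B$ are standard Brownian motions, independent of each other and of $X_0$. The signal is \emph{non-degenerate} if $V_1,\dots,V_l$ span every tangent space. We call it \emph{ergodic} if it does not explode and is reversible with respect to a probability measure with smooth positive density.

Let $\osc_r$ be the oscillator algebra of dimension $2r+2$, that is, the estimation algebra of Brownian motion on $\R^r$ with $h(x)=x$. Let $G(\,\cdot\,;a,P)$ be the Gaussian density with mean $a$ and variance $P$. Our main result is proved in Section~\ref{sec:exist}.

\begin{theorem}[Main Theorem]\label{thm:main}
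Let $M$ be a connected non-compact smooth manifold without boundary.
\begin{enumerate}
\item[(a)] There are a non-degenerate ergodic diffusion on $M$ and a function $h\colon M\to\R$ without critical points whose estimation algebra is isomorphic to $\osc_1$.
\item[(b)] There are a non-degenerate ergodic diffusion on $M$, with invariant law $\mu$, and a function $h\colon M\to\R$ without critical points, with the following property. If $X_0$ has law $\mu$, then the conditional law of $X_t$ given the observations up to time $t$ is
\begin{equation}\label{eq:posterior}
\pi_t(dx)=\frac{G(h(x);a_t,P_t)}{G(h(x);0,\frac12)}\,\mu(dx),
\end{equation}
where $a_0=0$, $P_0=\frac12$ and
\begin{equation}\label{eq:KB}
\begin{split}
da_t&=-a_t\,dt+P_t(dY_t-a_t\,dt),\\
\dot P_t&=1-2P_t-P_t^2 .
\end{split}
\end{equation}
\end{enumerate}
\end{theorem}

By (a) and \cite{KSY}, a connected manifold carries a non-degenerate system with non-constant $h$ and finite-dimensional estimation algebra if and only if it is non-compact. The diffusion is part of the construction, and its metric is in general incomplete. The systems in (a) and (b) are constructed separately, and we do not claim that one system has both properties (see Remark~\ref{rem:incomplete}).

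Our second result identifies an obstruction that contains both nonexistence theorems of \cite{KSY}. It needs no compactness, completeness or connecting gradient line.

\begin{theorem}[Main Theorem II]\label{thm:main2}
Consider a non-degenerate system on a connected manifold without boundary. If its estimation algebra is finite-dimensional, then every function in the algebra, and in particular every component of $h$, has at most one critical value.
\end{theorem}

Two further theorems make the picture precise. Let $h$ be a Morse function on a closed connected manifold of dimension at least two, and delete finitely many points. By Theorem~\ref{thm:puncture}, some non-degenerate diffusion then gives $h$ a finite-dimensional estimation algebra exactly when the remaining critical points are all global minima or all global maxima. So the level sets of $h$ may display a whole handle decomposition, as long as the critical points themselves are absent. Topology does constrain the linear rank. By Theorem~\ref{thm:rank}, a connected non-compact manifold admits maximal rank exactly when it is parallelizable, and Pontryagin classes obstruct the intermediate ranks.

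Several ingredients have precedents. Obtaining the drift from a positive solution of a Schr\"odinger equation is the gauge transformation of \cite{Mitter,Benes,DTWY}. Our sums over flow boxes are modeled on Calabi's construction of metrics for which a given one-form is harmonic \cite{Calabi}. The last step of Theorem~\ref{thm:main}(b) is an instance of the Markov functions of Rogers and Pitman \cite{RP}. Exact filters on the line were designed by Brigo \cite{Brigo} using drifts that depend on time and on the observations, whereas our signals are autonomous. The iteration of $f\mapsto|\grad f|^2$ comes from \cite{Ocone,KSY}, and we apply it to orders of vanishing at a point. The rank theorem rests on results of Haefliger \cite{Haefliger} and Hurder \cite{Hurder}, and its obstruction is a case of Pasternack's vanishing theorem \cite{Pasternack}.

\section{Filtering equations on an open manifold}

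\subsection{Preliminaries and notation}

Manifolds are smooth, second countable and without boundary unless stated otherwise, and $n=\dim M$. An \emph{open} manifold is a connected non-compact one. From now on all diffusions are non-degenerate.

The generator of the signal has the form $L=\frac12\Delta+F$ for a unique Riemannian metric $g$ and vector field $F$ \cite{KSY}. Conversely, every such operator arises from \eqref{eq:model}: embed $TM$ isometrically in a trivial bundle, project a constant orthonormal frame to obtain $V_1,\dots,V_l$, and adjust $V_0$. We call the pair $(L,h)$ a \emph{system}.

We write $\omega$ for the Riemannian measure, $L^*$ for the formal adjoint in $L^2(\omega)$, and $H_0^1(M)$ for the closure of $C_c^\infty(M)$ in $H^1(M)$. Functions are identified with multiplication operators.

\begin{definition}
The estimation algebra $\calE$ of $(L,h)$ is the real Lie algebra generated by $L_0=L^*-\frac12h^\top h$ and $h^1,\dots,h^m$. Its linear rank is the dimension of the space of differentials $df$, where $f$ runs over the functions in $\calE$ with parallel gradient.
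\end{definition}

On Euclidean space the functions with parallel gradient are the affine ones, so this extends the usual notion of rank. We put
\begin{equation}\label{eq:Gamma}
\Gamma(f,f')=\langle\grad f,\grad f'\rangle=[[L_0,f],f'].
\end{equation}
The functions in $\calE$ are therefore closed under $\Gamma$.

\subsection{The ergodic diffusion attached to a ground state}

The next two lemmas are standard. They allow us to rule out explosion when $g$ is incomplete.

\begin{lemma}\label{lem:conservative}
Let $\mu$ be a probability measure with smooth positive density on a connected Riemannian manifold. Suppose that $\chi_k\in C_c^\infty(M)$ satisfy $\chi_k\to1$ in $L^2(\mu)$ and $\int|\grad\chi_k|^2d\mu\to0$. Then $L=\frac12\dive_\mu\grad$ generates an ergodic diffusion.
\end{lemma}

\begin{proof}
The semigroup $T_t$ of the diffusion killed at explosion is symmetric on $L^2(\mu)$ and is generated by the Friedrichs extension of $L$ \cite{Grigoryan}. By hypothesis, $1$ lies in its form domain and has zero energy. Hence $T_t1=1$ almost everywhere. Since $T_t1$ is smooth, this holds everywhere.
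\end{proof}

\begin{lemma}\label{lem:ground}
Let $(M,g)$ be connected, with $H_0^1(M)$ compactly embedded in $L^2(M)$, and let $w$ be a bounded smooth function. There are $\lambda\in\R$ and a smooth $u>0$ such that $L=\frac12\Delta+\grad\log u$ generates an ergodic diffusion and, for every $h$,
\begin{equation}\label{eq:gauge}
u^{-1}L_0u=\tfrac12\Delta+w+\lambda-\tfrac12h^\top h .
\end{equation}
\end{lemma}

\begin{proof}
By compactness, $\int(\frac12|\grad u|^2-wu^2)\,d\omega$ attains a minimum $\lambda$ on the functions $u\in H^1_0(M)$ of unit $L^2$ norm. We may take $u\ge0$. Then $Au=0$ for $A=\frac12\Delta+w+\lambda$, so $u$ is smooth, and it is positive by the strong maximum principle. The product rule gives $L=u^{-1}Au$. Hence $L^*=uAu^{-1}$, which is \eqref{eq:gauge}.

We have $L=\frac12\dive_\mu\grad$ for $\mu=u^2\omega$. Choose $\varphi_k\in C_c^\infty(M)$ tending to $u$ in $H^1$ and put $\chi_k=\varphi_k/u$. Then $\chi_k\to1$ in $L^2(\mu)$, and
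\[
\tfrac12\int|\grad\chi_k|^2d\mu=-\int\varphi_kA\varphi_k\,d\omega\longrightarrow0 .
\]
Lemma~\ref{lem:conservative} applies.
\end{proof}

\begin{lemma}\label{lem:osc}
In Lemma~\ref{lem:ground}, take $w=0$, and suppose that $h^1,\dots,h^r$ have parallel orthonormal gradients. Then the estimation algebra of $h=(h^1,\dots,h^r)$ is isomorphic to $\osc_r$ and has linear rank $r$.
\end{lemma}

\begin{proof}
Put $Z_i=\grad h^i$ and $H=u^{-1}L_0u$. Parallel fields commute with each other and have zero divergence. They are Killing fields, so they also commute with $\Delta$. Hence
\[
[H,h^i]=Z_i,\quad [H,Z_i]=h^i,\quad [Z_i,h^j]=\delta_{ij}.
\]
Thus $u^{-1}\calE u$ has basis $H,Z_i,h^i,1$, with the same brackets as on $\R^r$. Its functions are spanned by $1$ and the $h^i$.
\end{proof}

\section{Background on open manifolds}

\subsection{Copies of an open manifold inside itself}

Non-compactness enters our constructions through the following form of a classical fact.

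\begin{lemma}\label{lem:copy}
Let $\{B_i\}$ be a locally finite family of disjoint, smoothly embedded closed $n$-balls in an open manifold $M$. There is an open set $M'\subset M$ with smooth boundary which is diffeomorphic to $M$ and whose closure misses every $B_i$.
\end{lemma}

\begin{proof}
For $n=1$ take a small interval. For $n\ge2$ we use the standard fact that a closed discrete subset of an open manifold lies in a locally finite union of disjoint, properly embedded smooth rays (see \cite[Section~4.3]{EM}). Apply it to the centers of the balls. Thicken the rays to a locally finite family of disjoint, properly embedded closed half-spaces that contain the rays in their interiors, and let $M''$ be the complement of these half-spaces.

A half-space is the product of its boundary with $[0,\infty)$. So $M$ is obtained from $\overline{M''}$ by attaching an open collar, and it is diffeomorphic to $M''$. The closure of $M''$ misses a smaller concentric ball in each $B_i$. A diffeomorphism supported in disjoint neighborhoods of the $B_i$ expands these smaller balls onto the $B_i$. Let $M'$ be the image of $M''$.
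\end{proof}

\begin{proposition}\label{prop:ergodic}
Suppose that an open manifold $M$ has a Riemannian metric and functions $h^1,\dots,h^r$ with parallel orthonormal gradients. Then $M$ carries an ergodic system whose estimation algebra is isomorphic to $\osc_r$ and has linear rank $r$. Its $r$ observation functions again have parallel orthonormal gradients.
\end{proposition}

\begin{proof}
Take a locally finite cover by relatively compact smooth balls $O_1,O_2,\dots$. For some $p>2$ depending only on $n$, there are Sobolev inequalities
\[
\|\varphi\|^2_{L^p(O_j)}\le C_j\|\varphi\|^2_{H^1(O_j)}.
\]
Triangulate $M$ and choose a smooth closed ball inside each open $n$-simplex. Each simplex meets finitely many $O_j$, and conversely. We may therefore take the balls so large that the set $M'$ of Lemma~\ref{lem:copy} satisfies
\[
C_j\,\omega(M'\cap O_j)^{1-2/p}\le2^{-j}\quad\text{for all }j.
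\]
For $\varphi\in H_0^1(M')$, extended by zero, H\"older's inequality gives $\int_{O_j}\varphi^2d\omega\le2^{-j}\|\varphi\|^2_{H^1}$. Hence the mass of $\varphi^2$ outside $O_1\cup\dots\cup O_k$ is at most $2^{-k}\|\varphi\|_{H^1}^2$. Together with Rellich's theorem on each $O_j$, this shows that $H_0^1(M')$ embeds compactly in $L^2(M')$. Apply Lemmas~\ref{lem:ground} and~\ref{lem:osc} on $M'$, and transport the system to $M$ by a diffeomorphism.
\end{proof}

\subsection{A flow with short orbits}

Both parts of Theorem~\ref{thm:main} come from the next construction. For a smooth measure $\vartheta$ and a hypersurface transverse to a vector field $Z$, we write $\iota_Z\vartheta$ for the induced positive measure on the hypersurface.

\begin{lemma}\label{lem:flow}
Let $M$ be an open manifold. There are an open set $M'\subset M$ diffeomorphic to $M$, with smooth boundary $\Sigma$, and a function $f$ and vector field $Z$ on an open set $U\supset\overline{M'}$, such that $Zf=1$ and the following hold.
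\begin{enumerate}
\item The orbit of each point of $M'$ leaves $\overline{M'}$ in both time directions.
\item There is a smooth, $Z$-invariant, positive semidefinite symmetric $2$-tensor $\gamma$ on $M'$ whose kernel is $\R Z$.
\item There is a $Z$-invariant measure $\vartheta$ on $M'$ with smooth positive density, such that $\int_N\iota_Z\vartheta<\infty$ for every transverse hypersurface $N\subset M'$ that meets each orbit of $Z|_{M'}$ at most once.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n=1$ take $M'=(0,1)$, $f(x)=x$, $\gamma=0$ and Lebesgue measure. Let $n\ge2$. Choose a proper Morse function $f\colon M\to[0,\infty)$ and an auxiliary metric. Let $U$ be the set of regular points and put $Z=\grad f/|\grad f|^2$.

Choose disjoint compact intervals $I_k$ of regular values, of positive length and tending to infinity. The flow identifies $f^{-1}(I_k)$ with $I_k\times N_k$, where $N_k$ is closed. Cover $N_k$ by the interiors of finitely many smooth closed discs $D_{kl}$, and choose distinct heights $s_{kl}$ inside $I_k$. Enclose the sets $\{s_{kl}\}\times D_{kl}$ in disjoint smooth closed balls in $f^{-1}(I_k)$. Add a small ball around each critical point. We obtain a locally finite family of disjoint balls.

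Every maximal half-orbit of $Z$ meets one of them. Indeed, if $f$ is bounded along the half-orbit, then it accumulates at a critical point. Otherwise it crosses $I_k\times N_k$ for all large $k$. Lemma~\ref{lem:copy} now gives $M'$ with property~1.

Let $x\in M'$. It lies on a compact orbit segment with both ends outside $\overline{M'}$. Thicken this segment to a compact flow box $[t_-,t_+]\times D$, with coordinates $(t,y)$ in which $f=t$ and $Z=\partial_t$, so that $\{t_\pm\}\times D$ miss $\overline{M'}$. Choose a smooth $\alpha(y)\ge0$, compactly supported in the interior of $D$ and positive at $x$. Extend
\begin{equation}\label{eq:pieces}
\alpha(y)\sum_{j=1}^{n-1}dy_j^2\qquad\text{and}\qquad\alpha(y)\,dt\,dy
\end{equation}
by zero. They can fail to be smooth only at the two ends of the box. Their restrictions to $M'$ are therefore smooth and $Z$-invariant. Since $\Sigma$ meets the box in a compact set, the area formula gives
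\[
b:=\int_D\alpha(y)\,\#\{t:(t,y)\in\Sigma\}\,dy<\infty .
\]

Select countably many boxes such that the sets $\{\alpha_i>0\}$ cover $M'$. Let $\gamma_i$ and $\vartheta_i$ be the objects \eqref{eq:pieces}, and $b_i$ the corresponding integrals. If $\varepsilon_i>0$ decrease fast enough, then $\gamma=\sum\varepsilon_i\gamma_i$ and $\vartheta=\sum\varepsilon_i\vartheta_i$ converge with all derivatives on compact subsets of $M'$, and $\sum\varepsilon_ib_i<\infty$. This gives property~2.

Let $N$ be as in property~3. A line $[t_-,t_+]\times\{y\}$ meets $M'$ in disjoint open intervals. Each of them starts at a point of $\Sigma$ and contains at most one point of $N$. Hence $\int_N\iota_Z\vartheta_i\le b_i$, and property~3 follows.
\end{proof}

\section{Existence of finite-dimensional estimation algebras and filters}\label{sec:exist}

Throughout this section we use the objects of Lemma~\ref{lem:flow} and work on $M'$, which is diffeomorphic to $M$.

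\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The tensor $g=df^2+\gamma$ is a Riemannian metric on $M'$. In a flow box contained in $M'$, with $f=t$ and $Z=\partial_t$, it has the product form
\[
g=dt^2+\sum_{i,j}\gamma_{ij}(y)\,dy_i\,dy_j .
\]
So $\grad f=Z$ is parallel and has length one. Apply Proposition~\ref{prop:ergodic} with $r=1$.
\end{proof}

For the exact filter we stretch $f$ until almost every orbit runs from $-\infty$ to $+\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Step 1: the observation function.} Let $\Sigma_0\subset\Sigma$ be the closed set where $Z$ is tangent to $\Sigma$. Cover $\Sigma\setminus\Sigma_0$ by flow boxes $(-\delta_k,\delta_k)\times J_k$, with coordinates $(s,y)$ and $Z=\partial_s$, which meet $\Sigma$ exactly in $\{s=0\}$. We take them relatively compact and locally finite in $U\setminus\Sigma_0$. Choose $\alpha_k\in C_c^\infty(J_k)$ with $\alpha_k\ge0$, so that the sets $\{\alpha_k>0\}$ still cover $\Sigma\setminus\Sigma_0$.

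Choose $\beta_k$ smooth on $(-\delta_k,\delta_k)\setminus\{0\}$ with $\beta_k'\ge0$, equal to $-1/s$ near $0$ and to zero near $\pm\delta_k$. On $M'$ define
\[
h=f+\sum_k\alpha_k(y)\beta_k(s),
\]
each term being extended by zero. The sum is locally finite. Each term is smooth on $M'$ and nondecreasing along $Z$, so $Zh\ge1$.

Every orbit of $Z|_{M'}$ has two endpoints on $\Sigma$. If neither lies in $\Sigma_0$, then $h$ increases from $-\infty$ to $+\infty$ along the orbit. The remaining orbits fill a null set. Indeed, if $\phi_s$ is the flow of $Z$, their points are critical values of the map $(s,y)\mapsto\phi_s(y)$, defined on an open subset of $\R\times\Sigma$, and Sard's theorem applies.

\emph{Step 2: the invariant law.} Put $\tilde Z=Z/(Zh)$ and $\tilde\vartheta=(Zh)\vartheta$. Then $\tilde Zh=1$, and $\tilde Z$ preserves $\tilde\vartheta$. Let $N=h^{-1}(0)$ and let $\nu=\iota_Z\vartheta$ on $N$. By Lemma~\ref{lem:flow}, $\nu$ is finite.

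The flow of $\tilde Z$ from $N$ gives coordinates $(t,y)\in\R\times N$ on an open subset of $M'$. In these coordinates $h=t$ and $\tilde\vartheta=dt\,\nu(dy)$. By Step~1 this subset has full measure, and the orbit of $\nu$-almost every $y$ is defined for all $t$. Consequently
\[
\mu=c\,e^{-h^2}\tilde\vartheta
\]
is a probability measure for a suitable $c>0$. Under $\mu$ the function $h$ has density $G(\,\cdot\,;0,\frac12)$, and $\dive_\mu\tilde Z=-2h$.

\emph{Step 3: cutoff functions.} We claim that for every compact $K\subset M'$ there is $\chi\in C_c^\infty(M')$, with values in $[0,1]$ and equal to $1$ near $K$, for which $\int(\tilde Z\chi)^2d\mu$ is as small as we wish.

For an integer $R\ge1$, let $N_R$ be the set of $y\in N$ whose orbit is defined on $[-R-1,R+1]$. It is open and has full $\nu$-measure. Choose $\zeta_R\in C_c^\infty(N_R)$ with values in $[0,1]$ and $\nu(\zeta_R\ne1)<1/R$. Choose $\tau_R\in C_c^\infty(-R-1,R+1)$ with values in $[0,1]$, equal to $1$ on $[-R,R]$, and with $|\tau_R'|\le2$. Then $\eta_R=\tau_R(t)\zeta_R(y)$ belongs to $C_c^\infty(M')$. As $R\to\infty$, we have $\eta_R\to1$ and $\tilde Z\eta_R\to0$ in $L^2(\mu)$.

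Fix $\chi^0\in C_c^\infty(M')$ with values in $[0,1]$ and equal to $1$ near $K$, and put $\chi=\chi^0+(1-\chi^0)\eta_R$. Then
\[
\tilde Z\chi=(1-\eta_R)\tilde Z\chi^0+(1-\chi^0)\tilde Z\eta_R
\]
tends to zero in $L^2(\mu)$. This proves the claim.

\emph{Step 4: the metric.} Apply the claim along a compact exhaustion of $M'$. We obtain $\chi_k\to1$ in $L^2(\mu)$ with $\int(\tilde Z\chi_k)^2d\mu<1/k$, and the supports of the $d\chi_k$ form a locally finite family of compact sets. For a smooth function $\kappa>0$, put $g=dh^2+\kappa^{-1}\gamma$. Then $\grad h=\tilde Z$ has length one, and
\[
|\grad\chi_k|^2=(\tilde Z\chi_k)^2+\kappa\,\big|d\chi_k|_{\ker dh}\big|^2_\gamma .
\]
By local finiteness, we can choose $\kappa$ so that the last term has $\mu$-integral less than $1/k$ for every $k$. By Lemma~\ref{lem:conservative}, $L=\frac12\dive_\mu\grad$ generates an ergodic diffusion. It satisfies
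\begin{equation}\label{eq:OU}
Lh=-h,\qquad|\grad h|^2=1 .
\end{equation}

\emph{Step 5: the filter.} Put $\xi_t=h(X_t)$. By \eqref{eq:OU}, It\^o's formula and L\'evy's characterization, $d\xi_t=-\xi_t\,dt+d\tilde W_t$ for a Brownian motion $\tilde W$. Thus, when $X_0=x$, the law of the process $\xi$ depends only on $h(x)$.

Now let $X_0$ have law $\mu$. By reversibility, the conditional law of $(\xi_s)_{s\le t}$ given $X_t$ depends only on $\xi_t$. The observations are built from $\xi$ and independent noise. So $X_t$ and the observation $\sigma$-field $\calY_t$ are conditionally independent given $\xi_t$. For bounded measurable $\varphi$, write $\bar\varphi(h)$ for the conditional expectation of $\varphi$ given $h$ under $\mu$. Then
\[
\EE[\varphi(X_t)\mid\calY_t]=\EE[\bar\varphi(\xi_t)\mid\calY_t].
\]
The pair $(\xi,Y)$ is a linear Gaussian model. By \cite{KB}, $\xi_t$ has conditional density $G(\,\cdot\,;a_t,P_t)$, with $a_t$ and $P_t$ as in \eqref{eq:KB}. Since $h$ has density $G(\,\cdot\,;0,\frac12)$ under $\mu$, formula \eqref{eq:posterior} follows.
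\end{proof}

\begin{remark}\label{rem:incomplete}
In both constructions $|\grad h|=1$. If the flow of $\grad h$ is complete, it identifies $M$ with $\R\times h^{-1}(0)$. On a manifold that is not such a product, this flow, and hence the metric, must be incomplete. The Wei--Norman method \cite{WN} exponentiates $[L_0,h]$, whose first-order part is $\grad h$, so it does not automatically turn the algebra in (a) into a filter. This is why (b) has its own proof. We make no assertion about the estimation algebra of the system in (b).
\end{remark}

\section{Critical values of the observation function}

Theorem~\ref{thm:main2} is trivial for constant functions. For the others it follows from a global analogue of the diagonalization of a quadratic form.

\begin{theorem}\label{thm:normal}
Let $M$ be connected and $\calE$ finite-dimensional. Let $f\in\calE$ be a non-constant function with a critical point $p$. Then there are distinct nonzero reals $\lambda_1,\dots,\lambda_k$ and smooth functions $e_1,\dots,e_k\ge0$ such that, on all of $M$,
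\begin{equation}\label{eq:normal}
f=f(p)+\sum_j\lambda_je_j,\qquad\Gamma(e_i,e_j)=2\delta_{ij}e_j .
\end{equation}
The $\lambda_j$ are the nonzero eigenvalues of the Hessian of $f$ at $p$. Each $e_j$ vanishes at $p$, and its Hessian there is the corresponding spectral projection. In particular, $f(p)$ is the only critical value of $f$.
\end{theorem}

\begin{proof}
Let $\calA$ be the span of $1$ and the functions in $\calE$. It is finite-dimensional and closed under $\Gamma$ by \eqref{eq:Gamma}.

We first show that a nonzero $\varphi\in\calA$ cannot vanish to infinite order at a point. On principal symbols, the bracket with $L_0$ acts as the Poisson bracket with $\frac12|\xi|^2$, which is differentiation along the geodesic flow. Hence the symbol of order $j$ of $\mathrm{ad}_{L_0}^j\varphi$ is the $j$th derivative of $\varphi$ along geodesics. The orders of the operators in $\calE$ are bounded, so $\varphi$ is a polynomial on every geodesic segment. If $\varphi$ vanishes to infinite order at a point, it therefore vanishes on a normal neighborhood of that point. The set of such points is open and closed, and $M$ is connected, so the set is empty unless $\varphi=0$.

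Let $\calA_p$ consist of the $\varphi\in\calA$ with $\varphi(p)=0$ and $d\varphi(p)=0$. It is closed under $\Gamma$. Suppose that $\varphi\in\calA_p$ vanishes at $p$ to exact order $d\ge3$, with leading Taylor term $T$. The leading term of $\Gamma(\varphi,\varphi)$ is $|\grad T|^2\neq0$, of degree $2d-2>d$. Iterating gives elements of $\calA$ with infinitely many different orders of vanishing. They are linearly independent, which is impossible. Therefore an element of $\calA_p$ is determined by its Hessian at $p$.

View these Hessians as symmetric endomorphisms of $T_pM$. If $\varphi,\varphi'\in\calA_p$ have Hessians $S,S'$, then $\Gamma(\varphi,\varphi')$ has Hessian $SS'+S'S$. Let $S$ be the Hessian of $f-f(p)$, which is nonzero. By induction, every power $S^j$ with $j\ge1$ is the Hessian of an element of $\calA_p$. The spectral projection of a nonzero eigenvalue $\lambda_j$ is a polynomial in $S$ without constant term. So it is the Hessian of some $e_j\in\calA_p$.

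The identities \eqref{eq:normal} hold for the Hessians at $p$, and hence they hold on $M$. They give $e_j=\frac12|\grad e_j|^2\ge0$ and
\[
|\grad f|^2=2\sum_j\lambda_j^2e_j .
\]
At any critical point of $f$, all the $e_j$ therefore vanish, and $f=f(p)$ there.
\end{proof}

\begin{remark}
A non-constant function on a closed manifold has different maximum and minimum values. The two ends of a non-constant gradient line also have different values. This recovers both theorems of \cite{KSY}. Theorem~\ref{thm:main2} also excludes, for example, a function whose only critical points are two local minima at different heights, although no gradient line joins them in any metric.
\end{remark}

We can now say exactly which points must be deleted from a closed manifold to remove the obstruction for a given Morse function.

\begin{theorem}\label{thm:puncture}
Let $h$ be a Morse function on a closed connected manifold $M$ of dimension $n\ge2$, and let $S\subset M$ be finite. The following are equivalent.
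\begin{enumerate}
\item For some diffusion on $M\setminus S$, the estimation algebra with observation function $h$ is finite-dimensional.
\item The critical points of $h$ outside $S$, if any, are all global minima or all global maxima.
\end{enumerate}
In that case the diffusion can be chosen ergodic, with $\dim\calE\le4$. If $S$ contains every critical point, one can moreover have $\calE\cong\osc_1$.
\end{theorem}

\begin{proof}
Note that $M\setminus S$ is connected. Assume condition~1, let $p\notin S$ be a critical point, and apply Theorem~\ref{thm:normal} to $h$. If all $\lambda_j$ have the same sign, then $h(p)$ is the global minimum or maximum. It is the only critical value on $M\setminus S$, so condition~2 holds.

Suppose that both signs occur. Let $e_+$ and $e_-$ be the sums of the $e_j$ with $\lambda_j>0$ and $\lambda_j<0$, respectively. The Hessians at $p$ show that the open set $\{h>h(p),\ e_->0\}$ is nonempty. So it meets a regular level $\{h=c\}$ with $c\notin h(S)$. This level is compact, and $e_-$ has a positive maximum on it. At the maximum, $\grad e_-=\theta\grad h$ for some $\theta\in\R$. Pairing with $\grad e_+$ gives
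\[
0=2\theta\sum_{\lambda_j>0}\lambda_je_j .
\]
The sum is at least $c-h(p)>0$, so $\theta=0$. Then $2e_-=|\grad e_-|^2=0$ at the maximum, a contradiction.

Now assume condition~2. Replacing $h$ by $-h$ does not change $\calE$, so we may assume that the critical points outside $S$ are global minima. Let $c_0<\dots<c_k$ be the critical values. We treat two cases together.
\begin{itemize}
\item If $S$ contains every critical point, let $C$ be the critical set, and put $t=h$ and $\rho=1$.
\item Otherwise let $C$ be the set of critical points that are not global minima, and put $t=\rho=\sqrt{2(h-c_0)}$.
\end{itemize}
In both cases $C\subset S$. Choose disjoint Morse charts $\{|x|<4\varepsilon\}$ around the critical points $p$, in which $h=h(p)+\frac12(|x'|^2-|x''|^2)$. Choose an auxiliary metric that is Euclidean in these charts. For $p\in C$ put $K_p=\{|x|\le\varepsilon,\ h=h(p)\}$, and let $M^\circ=M\setminus\bigcup_{p\in C}K_p$.

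\emph{Step 1: a metric on $M^\circ$.} For $1\le j\le k$, the auxiliary gradient lines identify $h^{-1}(c_{j-1},c_j)$ with $(c_{j-1},c_j)\times N_j$, where $N_j$ is closed. For $0<j<k$ they identify the regular part $E_j$ of $h^{-1}(c_j)$ with an open subset of $N_j$, and also with an open subset of $N_{j+1}$. The set $E_j^\circ=E_j\cap M^\circ$ is relatively compact in $E_j$.

The manifold $N_1$ is the union of the unit spheres of directions at the global minima. Let $\gamma_1$ be its round metric. Using a partition of unity, choose inductively a metric $\gamma_{j+1}$ on $N_{j+1}$ that agrees with $\gamma_j$ on $E_j^\circ$. On the $j$th cylinder define
\[
g=dt^2+\rho^2\gamma_j .
\]
Consecutive formulas agree on $(c_{j-1},c_{j+1})\times E_j^\circ$, so $g$ is smooth across $E_j^\circ$. In the second case, $t=|x|$ and $g$ is Euclidean near each global minimum. Thus $g$ is a smooth metric on $M^\circ$.

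The cylinders, with the global minima added in the second case, cover $M^\circ$ up to a null set. Each is the interior of a compact Riemannian manifold with boundary. By Rellich's theorem, $H_0^1$ of every open subset of $M^\circ$ embeds compactly in $L^2$.

\emph{Step 2: an embedding that preserves $h$.} Let $\beta$ be smooth with values in $[0,1]$, equal to $1$ on $[0,2\varepsilon]$ and to $0$ beyond $3\varepsilon$. In the punctured chart at $p\in C$, let $\Xi$ be the Euclidean orthogonal projection of $\beta(|x|)\,x/|x|$ onto $\ker dh$. Extend $\Xi$ by zero to $M\setminus C$.

Its orbits stay in the levels of $h$, so an orbit can approach $p$ only within the cone $\{h=h(p)\}$. On that cone $\Xi=x/|x|$ for $0<|x|\le2\varepsilon$, which points away from $p$. Hence the flow exists for all positive times. Its time-$\varepsilon$ map is an open embedding that preserves $h$. The image misses $K_p$, because backward orbits from $K_p\setminus\{p\}$ reach $p$ within time $\varepsilon$. We may therefore identify $M\setminus S$ with an open subset of $M^\circ$, without changing $h$.

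\emph{Step 3: the algebra.} In the first case $\grad h$ is parallel of length one, and Lemmas~\ref{lem:ground} and~\ref{lem:osc} finish the proof. In the second case apply Lemma~\ref{lem:ground} with $w=\frac12h^2$, so that $u^{-1}L_0u=\frac12\Delta+\lambda$. Put $e=h-c_0=\frac12t^2$ and $E=\grad e=t\partial_t$. On the cylinders
\[
\Delta=\partial_t^2+(n-1)t^{-1}\partial_t+t^{-2}\Delta_{\gamma_j}.
\]
It follows there, and everywhere by continuity, that
\[
[\Delta,e]=2E+n,\quad[E,e]=2e,\quad[\Delta,E]=2\Delta .
\]
So $u^{-1}\calE u$ lies in the span of $\Delta$, $E$, $e$ and $1$.
\end{proof}

\section{The linear ranks of an open manifold}

Theorem~\ref{thm:main} says that linear rank one is always possible. To treat higher ranks we recall two results from foliation theory.

Let $\calG$ be a pseudogroup of local diffeomorphisms of a manifold $T$. A \emph{Haefliger $\calG$-structure} on a space consists of an open cover $\{U_i\}$, continuous maps $\varphi_i\colon U_i\to T$, and a continuous cocycle of germs of $\calG$ carrying $\varphi_j$ to $\varphi_i$ on $U_i\cap U_j$. The derivatives of the cocycle glue the bundles $\varphi_i^*TT$ into the \emph{normal bundle}. The structure is \emph{Riemannian of codimension $q$} if $T$ is a possibly disconnected Riemannian $q$-manifold and $\calG$ consists of its local isometries. Such structures have a classifying space $BR\Gamma_q$.

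\begin{theorem}[Gromov, Phillips, Haefliger; see \cite{Haefliger}]\label{thm:GPH}
Let $M$ be open and $\dim T=\dim M$. If $TM$ is isomorphic to the normal bundle of a Haefliger $\calG$-structure on $M$, then $M$ has a smooth atlas with values in $T$ and transition maps in $\calG$.
\end{theorem}

\begin{theorem}[Hurder \cite{Hurder}]\label{thm:Hurder}
The homotopy fiber of the normal bundle map $BR\Gamma_q\to BO(q)$ is $(q-1)$-connected.
\end{theorem}

\begin{theorem}\label{thm:rank}
Let $M$ be an open $n$-manifold, let $1\le r\le n$, and put $q=n-r$. The following are equivalent.
\begin{enumerate}
\item Some system on $M$ has a finite-dimensional estimation algebra of linear rank at least $r$.
\item Some ergodic system on $M$ has estimation algebra isomorphic to $\osc_r$, of linear rank $r$.
\item $TM\cong\R^r\oplus\nu$, where $\R^r$ is the trivial bundle and $\nu$ is the normal bundle of a Riemannian Haefliger structure of codimension $q$.
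\end{enumerate}
For $r=n$ these conditions hold exactly when $M$ is parallelizable. They hold if $M$ has the homotopy type of a CW complex of dimension at most $q$. They fail if some product of real Pontryagin classes of $M$ is nonzero in a degree greater than $q$.
\end{theorem}

\begin{proof}
Condition~2 implies condition~1. Assume condition~1. After a constant linear change there are functions $f^1,\dots,f^r$ with parallel orthonormal gradients $Z_1,\dots,Z_r$. Their commuting isometric flows give local coordinates in which $g=\sum_i(df^i)^2+\gamma(y)$, with $y\in\R^q$. The local projections to the $y$ factors differ by isometries. They define a Riemannian Haefliger structure whose normal bundle is the orthogonal complement of the $Z_i$. This is condition~3.

Assume condition~3, with maps $\varphi_i\colon U_i\to T$. Let $\calG$ be the pseudogroup on $\R^r\times T$ generated by products of the identity with local isometries of $T$. The maps $(0,\varphi_i)$ define a Haefliger $\calG$-structure with normal bundle $\R^r\oplus\nu\cong TM$. By Theorem~\ref{thm:GPH}, $M$ has an atlas with transition maps in $\calG$. These maps preserve the product metric and the $r$ Euclidean coordinates. So $M$ has a metric and $r$ functions with parallel orthonormal gradients, and Proposition~\ref{prop:ergodic} gives condition~2.

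For $q=0$, condition~3 says that $TM$ is trivial. Suppose that $M$ has the homotopy type of a complex of dimension at most $q$. The Stiefel manifold of $r$-frames in $\R^n$ is $(q-1)$-connected, so $TM\cong\R^r\oplus\nu$ for some $\nu$ of rank $q$. If $q>0$, then Theorem~\ref{thm:Hurder} and obstruction theory lift the classifying map of $\nu$ to $BR\Gamma_q$. So condition~3 holds.

Finally, assume condition~1. The curvature tensor satisfies $R(\cdot,\cdot)Z_i=0$, and by its pair symmetry $R(Z_i,\cdot)=0$. Every product of Pontryagin forms is therefore annihilated by contraction with each $Z_i$. A form with this property vanishes if its degree exceeds $q$.
\end{proof}

\begin{remark}
Maximal rank thus occurs on every connected open subset of a Lie group that is non-compact, such as a torus or $SO(3)$ with one point removed.

For intermediate ranks it is not enough to have $r$ independent vector fields. Let $\ell$ be the tautological complex line bundle over $\mathbb{CP}^{2k}$, where $k\ge1$. For large $n$ there is a real bundle $\eta$ with $T\mathbb{CP}^{2k}\oplus\eta\cong\ell\oplus\R^{n-2}$. Its total space $M$ is an open $n$-manifold with $n-2$ independent vector fields. It has the homotopy type of a $4k$-dimensional complex, and $p_1(M)^k=c_1(\ell)^{2k}\ne0$. By Theorem~\ref{thm:rank}, the largest linear rank on $M$ is exactly $n-4k$.
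\end{remark}

\section{Conclusion}

When the non-degenerate diffusion may be chosen, and its metric may be incomplete, a connected manifold carries a finite-dimensional estimation algebra with non-constant observations exactly when it is non-compact. Requiring the signal to be ergodic does not change the answer. Every such manifold also carries a system with an exact Kalman--Bucy filter for its stationary initial law. The restrictions that we found concern the critical values of the observation function and the linear rank. We have not determined which manifolds carry a single system with both a finite-dimensional estimation algebra and an exact finite-dimensional filter.

\end{document}
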